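\documentclass[11pt,a4paper,twoside]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\title[The waiting time for dimension-free control]{The waiting time for dimension-free control of the heat equation on orthants and cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how long one has to control the heat equation before the cost of null controls is bounded independently of the dimension $d$. On $\RR^d$, half-spaces, and orthants, for thick control sets with fixed density $\gamma$ and side lengths at most $1$, we show that a time of order $\ln^2d$ suffices. For every $\gamma<1$ this order is necessary for suitable sets and side lengths. For the Neumann problem on $(0,\pi)^d$, the worst cost over all control sets of relative measure $\gamma\in(1/2,1)$ has a cutoff: at time $\theta\ln d$ it tends to infinity if $\theta<1$ and to zero if $\theta>1$. For $\gamma<1/2$ it still tends to infinity for some $\theta>1$. The main tool is a dimension-free Logvinenko--Sereda inequality.
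\end{abstract}

\maketitle

\section{Introduction and main results}

Let $d\in\NN$ and $a=(a_1,\dots,a_d)\in(0,1]^d$, and let $\Omega$ be one of the domains
\begin{equation}\label{eq:domains}
 (0,\infty)^k\times\RR^{d-k},\quad 0\le k\le d,\qquad\text{or}\qquad \prod_{j=1}^d(0,N_ja_j),\quad N_j\in\NN .
\end{equation}
Denote by $\Delta$ the Dirichlet or the Neumann Laplacian on $\Omega$. For a measurable control set $\omega\subset\Omega$ and $T>0$, consider the system
\[
 \partial_tu(t)-\Delta u(t)=\chi_\omega v(t)\quad\text{for}\quad 0<t<T,\qquad u(0)=u_0\in L^2(\Omega).
\]
Its \emph{control cost} $C_T\in[0,\infty]$ is the least number such that every $u_0$ of norm one can be steered to $u(T)=0$ with $\|v\|_{L^2((0,T)\times\omega)}\le C_T$. By duality, it is the best constant in
\begin{equation}\label{eq:obs}
 \|\ee^{T\Delta}u_0\|_{L^2(\Omega)}^2\le C_T^2\int_0^T\|\ee^{t\Delta}u_0\|_{L^2(\omega)}^2\dd t .
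\end{equation}
The cost does not increase if $T$ or $\omega$ is enlarged. Multiplying lengths by $s$ and times by $s^2$ divides it by $s$, so $a_j\le1$ is only a normalization.

A measurable set $S\subset\RR^d$ is \emph{$(\gamma,a)$-thick}, $\gamma\in(0,1]$, if $|S\cap Q|\ge\gamma|Q|$ for every translate $Q$ of $\prod_j(0,a_j)$. The translates by vectors in $\prod_ja_j\ZZ$ will be called \emph{cells}, and we call $\omega\subset\Omega$ \emph{$(\gamma,a)$-cell-thick} if $|\omega\cap Q|\ge\gamma|Q|$ for every cell $Q\subset\Omega$. This holds, in particular, for $\omega=\Omega\cap S$ with a $(\gamma,a)$-thick set $S$.

On $\RR^d$, thickness characterizes null-controllability \cite{EV18,WWZZ19}, and explicit bounds on $C_T$ are given in \cite{EV18,NTTV20}. Egidi and Seelmann carried these over to half-spaces and orthants by a reflection principle \cite[Theorem~1.1]{ES19}: if domain and control set are symmetric about a hyperplane, then the cost on one half does not exceed the cost on the whole. In their application each reflection halves $\gamma$, so that on the orthant $\gamma$ becomes $\gamma/2^d$. For fixed $\gamma$ and $a=(1,\dots,1)$ the resulting bound, like the one on $\RR^d$, has the form
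\begin{equation}\label{eq:old}
 C_T\le T^{-1/2}\exp\bigl(C_\gamma(d^2+d^4/T)\bigr).
\end{equation}
The right-hand side stays bounded as $d\to\infty$ only if $T$ is exponentially large in $d^2$.

The loss of $2^d$ suggests asking how much of this dependence is real. How long does one have to wait until the cost no longer feels the dimension? Our first two theorems determine the order of this time.

\begin{thm}\label{thm:upper}
There is a universal constant $K$ with the following property. Let $\Omega$ be as in \eqref{eq:domains}, with Dirichlet or Neumann conditions, let $\omega$ be $(\gamma,a)$-cell-thick, and set $\ell=\ln(2/\gamma)$ and $L=\ln(2d/\gamma)$. Then
\begin{equation}\label{eq:upper}
 C_T\le T^{-1/2}\ee^{K\ell^2}\qquad\text{for all}\quad T\ge KL^2 .
\end{equation}
Moreover, $C_T\le T^{-1/2}\exp(KL^2(1+d/T))$ for all $T>0$.
\end{thm}

\begin{thm}\label{thm:lower}
There is a universal constant $c>0$ such that for every $\gamma\in(0,1)$ and every $d\ge d_0(\gamma)$ there are $a\in[1/2,1]^d$ and an open $(\gamma,a)$-thick set $S$ for which $\omega=\Omega\cap S$ satisfies
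\[
 C_T\ge\exp(d^{1/4})\qquad\text{for all}\quad T\le c\ln^2d .
\]
This holds on each $\Omega=(0,\infty)^k\times\RR^{d-k}$ with either boundary condition, and on $\Omega=\prod_j(0,a_j)$ with Neumann conditions.
\end{thm}

The box in Theorem~\ref{thm:lower} has of the order of $\ln d$ different side lengths. On a cube the waiting time is shorter, and for $\gamma>1/2$ we find its exact asymptotics. Let $\cC_d(T,\gamma)$ be the supremum of $C_T$ for the Neumann problem on $(0,\pi)^d$ over all measurable $\omega$ with $|\omega|\ge\gamma\pi^d$.

\begin{thm}\label{thm:cutoff}
Fix $\gamma\in(0,1)$.
\begin{enumerate}[(a)]
\item If $\gamma>1/2$, then
\[
 \lim_{d\to\infty}\cC_d(\theta\ln d,\gamma)=\begin{cases}\infty,&0<\theta<1,\\ 0,&\theta>1.\end{cases}
\]
\item If $\gamma<1/2$, then the limit is $\infty$ for some $\theta=\theta(\gamma)>1$.
\item For every $\gamma$, the limit is $0$ if $\theta>2$.
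\end{enumerate}
\end{thm}

The value $1/2$ comes from a reflection. A set filling more than half of the cube overlaps its image under the reflection in the centre, and on the overlap the even and the odd eigenvalues can be observed separately. The threshold $\ln d$ is twice the mixing time of the diffusion generated by $\Delta$, cf.\ \cite{BLY06} for the mixing of product processes. A similar factor $2$ was found by Koike and Laheurte \cite{KL26} for a one-dimensional transport equation with vanishing viscosity.

The upper bounds rest on the following spectral inequality.

\begin{thm}\label{thm:spectral}
There is a universal constant $K_0\ge4$ with the following property. Let $S\subset\RR^d$ be $(\gamma,a)$-cell-thick with $a\in(0,1]^d$, let $\lambda>0$, and set $\mu=\min\{\lambda,d\}$. Then every $f\in L^2(\RR^d)$ whose Fourier transform is supported in $\{|\xi|^2\le\lambda\}$ satisfies
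\[
 \|f\|_{L^2(\RR^d)}\le\ee^{\phi(\lambda)}\|f\|_{L^2(S)},\qquad
 \phi(\lambda):=K_0\Bigl(\sqrt{\mu\lambda}+\ln\frac2\gamma\Bigr)\ln\frac{2+\mu}{\gamma}.
\]
\end{thm}

In particular, $\phi(\lambda)\le C_\gamma(1+\lambda)\ln(2+\lambda)$ in every dimension. Among dimension-free bounds the order $\lambda\ln\lambda$ is optimal, see Remark~\ref{rmk:sharp}. For comparison, Kovrijkine's method \cite{Ko01} gives the constant $(C^d/\gamma)^{Cd\sqrt\lambda+2d+6}$ for unit cubes, see \cite[Corollary~1.5]{ES21}. Dimension-free Remez inequalities are known for algebraic polynomials on convex bodies \cite{CW01,NSV02} and, in the uniform norm, for certain discrete subsets of the polytorus \cite{SVZ23}. We keep Kovrijkine's reduction to a lemma in one complex variable. However, we replace his line segments by random analytic curves which preserve the uniform distribution on a cell and have independent endpoints.

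We do not optimize the dependence on $\gamma$; for fixed $d$ and $\gamma\to0$, the prefactor in \cite{NTTV20} is smaller than $\ee^{K\ell^2}$. We also leave open the exact threshold on the cube for $\gamma\le1/2$, and whether Theorem~\ref{thm:lower} holds on $\RR^d$ with equal side lengths.

Section~\ref{sec:applications} derives the upper bounds on the control cost from Theorem~\ref{thm:spectral}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:spectral} the proof of Theorem~\ref{thm:spectral}. An inequality for trigonometric polynomials needed on the cube is proved in Appendix~\ref{sec:remez}. Throughout, $C$ and $c$ are positive constants which never depend on $d$ and are universal unless indicated otherwise. We write $\|\cdot\|$ for the $L^2$-norm on the whole domain and $\|\cdot\|_\omega$ for the one on a subset $\omega$.

\section{Applications of the spectral inequality}\label{sec:applications}

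\subsection{Null-controllability from thick sets}

We begin with a version of the Lebeau--Robbiano iteration \cite{LR95} in the telescoping form of Miller \cite{Mi10}.

\begin{lemma}\label{lem:LR}
Let $\Omega=\RR^d$ and $\omega=S$, with $S$ and $\phi$ as in Theorem~\ref{thm:spectral}. If $\Lambda\ge1$ and
\begin{equation}\label{eq:LR}
 T\ge64\sum_{j\ge0}\frac{\phi(2^j\Lambda)}{2^j\Lambda},
\end{equation}
then $C_T\le T^{-1/2}\ee^{3\phi(\Lambda)}$.
\end{lemma}

\begin{proof}
Put $\lambda_j=2^j\Lambda$ and $\phi_j=\phi(\lambda_j)$. Then $\phi_j\ge4\cdot2^{j/2}$ and $\phi_{j+1}\le4\phi_j$. Let
\[
 \tau_j=16\phi_j/\lambda_j+2^{-j-3}T,\qquad t_j=2\sum_{i\ge j}\tau_i ,
\]
so that $t_0\le T$. Let $u(t)=\ee^{t\Delta}u_0$ satisfy $\int_0^T\|u(t)\|_S^2\dd t\le T$. For $t\in(t_j-\tau_j,t_j)$, the part of $u(t)$ with frequencies $|\xi|^2>\lambda_j$ has norm at most $\ee^{-16\phi_j}\|u(t_{j+1})\|$. Applying Theorem~\ref{thm:spectral} to the other part, we get
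\[
 \|u(t_j)\|\le\|u(t)\|\le\ee^{\phi_j}\|u(t)\|_S+2\ee^{-15\phi_j}\|u(t_{j+1})\| .
\]
We average over $t$ and use $(T/\tau_j)^{1/2}\le2^{(j+3)/2}\le\ee^{\phi_j}$. This gives
\[
 \ee^{-3\phi_j}\|u(t_j)\|\le\ee^{-\phi_j}+\ee^{-3\phi_{j+1}}\|u(t_{j+1})\| .
\]
Since $\sum_j\ee^{-\phi_j}\le1$, summation yields $\|u(T)\|\le\|u(t_0)\|\le\ee^{3\phi_0}$.
\end{proof}

The next lemma will be used for both upper and lower bounds.

\begin{lemma}\label{lem:periodic}
Let $\Omega=(0,\infty)^k\times\RR^{d-k}$ and $\omega=\Omega\cap S$. Let $u$ be a solution of the heat equation on $\RR^d$ which is a trigonometric polynomial in $x$, and suppose that $u$ and $S$ are periodic with a common period box $\Pi$. If $C_T<\infty$, then
\[
 \|u(T)\|_\Pi^2\le C_T^2\int_0^T\|u(t)\|_{\Pi\cap S}^2\dd t .
\]
\end{lemma}

\begin{proof}
Take $0\ne\psi\in C_c^\infty(\Omega)$, and let $\psi_R=\psi(\cdot/R)\in C_c^\infty(\Omega)$. As $R\to\infty$, we have $\|(\partial_t-\Delta)(\psi_Ru)\|=O(R^{d/2-1})$ uniformly on $[0,T]$. By Duhamel's formula, $\ee^{t\Delta}(\psi_Ru(0))-\psi_Ru(t)$ obeys the same bound. Insert $\psi_Ru(0)$ into \eqref{eq:obs} and divide by $R^d\|\psi\|^2$. The claim follows because, for bounded periodic $g$, the quantity $R^{-d}\int|\psi_R|^2g$ tends to $\|\psi\|^2$ times the mean of $g$.
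\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
First let $\Omega=\RR^d$. We have $\phi(1)\le C\ell^2$ and
\[
 \sum_{j\ge0}\frac{\phi(2^j)}{2^j}\le CL\sum_{j\ge0}\Bigl(\min\bigl\{1,(d/2^j)^{1/2}\bigr\}+2^{-j}\ell\Bigr)\le CL^2 .
\]
Lemma~\ref{lem:LR} with $\Lambda=1$ therefore proves \eqref{eq:upper}. For the second bound we may now assume $T\le CL^2$. Since $\phi(\lambda)\le CL(\sqrt{d\lambda}+L)$, condition \eqref{eq:LR} holds for $\Lambda=1+C'L^2(d/T^2+1/T)$ with $C'$ large. For this choice, $\phi(\Lambda)\le CL^2(1+d/T)$.

For the other domains, extend $\omega$ to a set $S\subset\RR^d$ by repeated reflection in the faces of $\Omega$. These reflections permute the cells, so $S$ is cell-thick with the \emph{same} parameters. If $\Omega=(0,\infty)^k\times\RR^{d-k}$, then $k$ applications of the reflection principle show that the cost for $(\Omega,\omega)$ is at most the cost for $(\RR^d,S)$. If $\Omega$ is a box, the same follows from Lemma~\ref{lem:periodic}, applied to the odd or even periodic extensions of solutions composed of finitely many eigenfunctions.
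\end{proof}

\subsection{Null-controllability on the cube}\label{subsec:cube}

Let $\Omega=(0,\pi)^d$ with Neumann conditions. We normalize the measure so that $|\Omega|=1$, which does not affect $C_T$. Solutions have the form
\[
 u(t)=\sum_{k\ge0}\ee^{-kt}H_k,\qquad H_k\in\operatorname{span}\Bigl\{\prod_j\cos(\xi_jx_j)\colon\xi\in\NN_0^d,\ |\xi|^2=k\Bigr\}.
\]
Let $M(x)=(\pi-x_1,\dots,\pi-x_d)$. Since $\sum_j\xi_j$ and $|\xi|^2$ have the same parity, $H_k\circ M=(-1)^kH_k$. Since also $\sum_j\xi_j\le|\xi|^2$, Lemma~\ref{lem:remez} in the appendix gives, after even extension,
\begin{equation}\label{eq:eigen}
 \|H_k\|\le C_\gamma^{k+1}k^k\|H_k\|_\omega\qquad\text{if}\quad|\omega|\ge\gamma .
\end{equation}
This is trivial for $k=0$, with $0^0=1$. The factor $k^{Ck}$ supplied by Theorem~\ref{thm:spectral} would not be enough in what follows.

\begin{lemma}\label{lem:step}
Let $|\omega|\ge\gamma$. Let $\eta=1$, or let $\eta=2$ and $\omega=M(\omega)$. There is $b=b(\gamma)\ge2$ such that for all $N\in\NN$ and $\tau=(2/\eta)\ln N+b$, every solution with
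\[
 \|u(0)\|\le\ee^N\quad\text{and}\quad\int_0^\tau\|u(t)\|_\omega^2\dd t\le1
\]
satisfies $\|u(\tau)\|\le bN$.
\end{lemma}

\begin{proof}
If $\eta=2$, both $(u\pm u\circ M)/2$ satisfy the hypotheses. It is thus enough to show $\|u(\tau)\|\le bN/2$ when only the indices $k=k_0+\eta l$, $l\in\NN_0$, occur, where $k_0\in\{0,\eta-1\}$ is fixed.

Let $u_N$ be the part of $u$ with $k\le N$. For $t\ge1$ we have $\|u(t)-u_N(t)\|\le\ee^{N-(N+1)t}\le\ee^{-t}$, whence $\int_1^\tau\|u_N\|_\omega^2\dd t\le4$. In the variable $z=\ee^{-\eta(t-1)}$,
\[
 u_N=z^{k_0/\eta}p(z),\qquad p(z)=\sum_{k=k_0+\eta l\le N}\ee^{-k}H_kz^l .
\]
As $t$ runs through $[1,\tau]$, the variable $z$ covers $I=[z_0,1]$ with $z_0=1/(2N^2)$. Since $2k_0/\eta\le1$, we obtain $\int_I\|p(z)\|_\omega^2\dd z\le8$.

By the classical inequalities of Nikolskii and Bernstein, a scalar polynomial $q$ of degree at most $N$ satisfies $\max_I|q|\le CN\|q\|_{L^2(I)}$ and
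\[
 |q(z)|\le\exp\bigl(CN|z-z_0|^{1/2}\bigr)\max_I|q|,\qquad z\in\CC .
\]
Apply this to $p$ at each point of $\omega$, and use Cauchy's estimate on the circle $|z|=(l+1)^2/N^2$. For $k=k_0+\eta l\le N$, this gives
\[
 \|H_k\|_\omega\le C^{k+1}N\Bigl(\frac N{l+1}\Bigr)^{2l}.
\]
Here $l+1\ge(k+1)/2$ and $k-1\le2l\le2k/\eta$. Hence \eqref{eq:eigen} yields $\|H_k\|\le C_\gamma^{k+1}N^{1+2k/\eta}$, with a new $C_\gamma$. For $b$ large, it follows that
\[
 \|u(\tau)\|\le1+C_\gamma N\sum_{k\ge0}(C_\gamma\ee^{-b})^k\le bN/2 .\qedhere
\]
\end{proof}

\begin{prop}[Upper bounds in Theorem~\ref{thm:cutoff}]\label{prop:cubeupper}
If $\theta>2$, or if $\theta>1$ and $\gamma>1/2$, then $\cC_d(\theta\ln d,\gamma)\to0$ as $d\to\infty$.
\end{prop}

\begin{proof}
In the first case take $\eta=1$. In the second, replace $\omega$ by $\omega\cap M(\omega)$ and $\gamma$ by $2\gamma-1$, and take $\eta=2$. Let $T=\theta\ln d$, and let $u$ be a solution with $\int_0^T\|u\|_\omega^2\dd t\le1$. By the second bound in Theorem~\ref{thm:upper} and scaling, $\|u(1)\|\le\ee^{N_0}$ with $N_0=\lceil C_\gamma d\ln^2d\rceil$.

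We apply Lemma~\ref{lem:step} on consecutive time intervals, with $N_{j+1}=\lceil\ln(bN_j)\rceil$. There is $N_*=N_*(\gamma)$ such that $N_{j+1}\le N_j^{1/2}$ and $b\le\ln N_j$ as long as $N_j>N_*$. We therefore reach $\|u(T_1)\|\le\ee^{N_*}$ at a time
\[
 T_1\le1+(2/\eta)\ln N_0+b+6\ln N_1\le(2/\eta)\ln d+C_\gamma\ln\ln d .
\]
In particular, all intervals used lie in $(0,T)$ for large $d$, and $T-T_1\to\infty$. For $t\ge T_1$ we have $\|u(t)-H_0\|\le\ee^{N_*-(t-T_1)}$, where $H_0$ is a constant. The observation on $(T_1,T)$ now gives $|H_0|\sqrt{\gamma(T-T_1)}\le1+\ee^{N_*}$. Thus $\|u(T)\|\le C_\gamma(T-T_1)^{-1/2}$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We construct periodic solutions with mean one which remain very small on a set of large measure. The guiding picture is that $m^{-1/2}\sum_{j\le m}\cos x_j$ evolves almost like an Ornstein--Uhlenbeck process, and that the heat equation of the harmonic oscillator cannot be controlled from a half-line in any time \cite{DM12}. The proofs do not use this picture.

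\subsection{A family of solutions}

For $x\in\RR^m$ let $y_j=2m^{-1/2}\cos x_j$ and $s_r=\sum_jy_j^r$. For $B\ge1$ put
\[
 G_B=\{x\in\RR^m\colon s_1^2+m(s_2-2)^2+m^2s_3^2<B^2\}.
\]
This set is open, and it is even and $2\pi$-periodic in each variable. The three summands have means $2$, $2$, and $20$, so $G_B$ has density at least $1-24/B^2$. Write
\[
 \prod_{j=1}^m(1+\zeta y_j)=\sum_le_l(x)\zeta^l=\ee^{-\zeta^2}A(\zeta,x),\qquad A(\zeta,x)=\sum_{r\ge0}A_r(x)\zeta^r ,
\]
and set $\Psi_l=(-1)^l\,l!\,e_{2l}$. Then $-\Delta\Psi_l=2l\Psi_l$, $\Psi_0=1$, and $\Psi_l=0$ for $2l>m$. To an entire function $P(z)=\sum_\alpha p_\alpha z^\alpha$ on $\CC^n$ we associate the finite sum
\[
 U_P(z,x)=\sum_\alpha p_\alpha z^\alpha\prod_{i=1}^n\Psi_{\alpha_i}(x^{(i)}),\qquad x=(x^{(1)},\dots,x^{(n)})\in(\RR^m)^n .
\]
Its mean with respect to $x$ is $P(0)$. On $G_B^n$, however, its size is governed by the values of $P$ near $z$.

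\begin{lemma}\label{lem:transfer}
Let $z\in\CC^n$ and $D,\sigma>0$ be such that $|z^\beta\partial^\beta P(z)|\le D\sigma^{|\beta|}$ for all $\beta\in\NN_0^n$. Then
\[
 |U_P(z,x)|\le2^nD\exp\bigl(3nB\sqrt\sigma+192n\sigma^2/m\bigr)\qquad\text{for all}\quad x\in G_B^n .
\]
\end{lemma}

\begin{proof}
Let $x\in G_B$. If $|\zeta|\le\sqrt m/4$, then $|\zeta y_j|\le1/2$, and expanding the logarithm to third order gives
\begin{equation}\label{eq:logA}
 |\ln A(\zeta,x)-\zeta s_1|\le B|\zeta|^2/\sqrt m+8|\zeta|^4/m .
\end{equation}
For all $\zeta$, the inequalities $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ and $s_2\le4$ give
\begin{equation}\label{eq:order2}
 |A(\zeta,x)|\le\exp(B|\zeta|+3|\zeta|^2).
\end{equation}
Together they show that $|A(\zeta,x)|\le\exp(2B|\zeta|+48|\zeta|^4/m)$ on all of $\CC$. Cauchy's estimate on $|\zeta|^2=2\sigma$ then yields
\begin{equation}\label{eq:sumA}
 \sum_r|A_{2r}(x)|\sigma^r\le2\exp\bigl(3B\sqrt\sigma+192\sigma^2/m\bigr).
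\end{equation}
Comparing coefficients, we find $\Psi_l=\sum_{r\le l}(-1)^rA_{2r}\,l!/(l-r)!$ for all $l$. Therefore,
\[
 U_P(z,x)=\sum_\beta(-1)^{|\beta|}z^\beta\partial^\beta P(z)\prod_{i=1}^nA_{2\beta_i}(x^{(i)}).
\]
The rearrangement is justified because $P$ is entire and $|A_{2r}|\le C_B^{r+1}/r!$ by \eqref{eq:order2}. The claim follows from \eqref{eq:sumA}.
\end{proof}

\begin{rmk}\label{rmk:sharp}
Take $n=1$, $m=d\ge k^3$, $P(z)=(1-z)^k$, and $z=1$. The lemma applies with $D=k^{-k}$ and $\sigma=k^2$. So $U_P(1,\cdot)$ has mean one and frequencies $|\xi|^2\le2k$, and its modulus on $G_B$ is at most $(C_B/k)^k$. Multiply it by $\psi(\cdot/R)$, where $0\ne\hat\psi\in C_c^\infty$, take $R$ large, and rescale the period to $1$. It follows that for each $\gamma<1$ the best constant in Theorem~\ref{thm:spectral} is at least $\exp(c\lambda\ln\lambda)$ when $\lambda_0(\gamma)\le\lambda\le d^{1/3}$.
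\end{rmk}

\subsection{Thick sets}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=\lfloor(\log_2d)/49\rfloor$ and $m=2^{48n}$, so that $nm\le d$. Put $r_i=1+i/n$ for $1\le i\le n$, and define
\[
 g(t)=\binom{2n}n\int_0^t\ee^{-(1+1/n)s}(1-\ee^{-s/n})^{n-1}\dd s,\qquad t\in\RR .
\]
Euler's beta integral shows that $g(t)\to1$ as $t\to\infty$. By the binomial theorem and the inequality $1-\ee^{-s/n}\le s/n$,
\begin{gather*}
 g(t)=1-\sum_{i=1}^nc_i\ee^{-r_it}\quad\text{with}\quad\sum_i|c_i|\le8^n/2,\\
 0\le g(t)\le\min\{1,(4t/n)^n\}\quad\text{for}\quad t\ge0 .
\end{gather*}
Set $h=2^{-9}n$, $k_l=2^{14n-l}$, $z(t)=(\ee^{-r_1t},\dots,\ee^{-r_nt})$, and
\[
 P(z)=\prod_{l=0}^{n-1}P_l(z)^{k_l},\qquad P_l(z)=1-\sum_{i=1}^nc_i\ee^{r_ilh}z_i .
\]
Then $P(0)=1$, $\deg P\le2^{14n+1}$, and $P_l(z(t))=g(t-lh)$. The factors take turns in keeping $P$ small. Indeed, let $t\in[qh,(q+1)h]$ with $q\in\{0,\dots,n-1\}$, and let $w\in\CC^n$ satisfy $|w_i-z_i(t)|\le2^{-10n}z_i(t)$ for all $i$. Then
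\[
 |P_l(w)|\le\begin{cases}
 1+2^{-7n},&l<q,\\
 (4h/n)^n+2^{-7n}\le2^{-6n},&l=q,\\
 1+8^n\ee^{2(l-q)h}\le2^{4n}\ee^{2(l-q)h},&l>q.
 \end{cases}
\]
Since $\sum_{j\ge1}2^{-j}=1$ and $\sum_{j\ge1}j2^{-j}=2$, the factors with $l>q$ contribute at most $(2^{4n}\ee^{4h})^{k_q}\le2^{5nk_q}$. As $k_q\ge2^{13n+1}$, we obtain
\[
 \ln|P(w)|\le2^{7n+1}-nk_q\ln2\le-2^{13n}.
\]
We now use Cauchy's estimate on this polydisc, and $\beta!\le(\deg P)^{|\beta|}$ for $|\beta|\le\deg P$. It shows that Lemma~\ref{lem:transfer} applies at $z(t)$ with $D=\exp(-2^{13n})$ and $\sigma=2^{24n+1}$. With $B=n$ and $n$ large, we conclude that
\begin{equation}\label{eq:small}
 |U_P(z(t),x)|\le\exp(-2^{13n-1})\qquad\text{for}\quad0\le t\le nh,\quad x\in G_n^n .
\end{equation}

Split the first $nm$ coordinates of $\RR^d$ into blocks $x^{(i)}\in\RR^m$, let $\kappa_i=\sqrt{r_i/2}$, and define
\begin{align*}
 u(t,x)&=U_P\bigl(z(t),(\kappa_1x^{(1)},\dots,\kappa_nx^{(n)})\bigr),\\
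 S&=\{x\in\RR^d\colon\kappa_ix^{(i)}\in G_n\text{ for all }i\}.
\end{align*}
Then $u$ solves the heat equation and has mean one. Both $u$ and $S$ have period $2\pi/\kappa_i\in[2\pi,4\pi]$ in the variables of the $i$-th block, and period $2\pi$ in the remaining variables. With respect to the period box, $S$ is thick with density at least $1-24/n$, which exceeds $\gamma$ for large $d$. Lemma~\ref{lem:periodic} and \eqref{eq:small} give, for $T=nh=n^2/512$ and large $d$,
\[
 C_T\ge T^{-1/2}\exp(2^{13n-1})\ge\exp(d^{1/4}),
\]
because $13/49>1/4$. On the period box, $u$ satisfies Neumann conditions and can be inserted into \eqref{eq:obs} directly. Dividing all lengths by $4\pi$ and using the monotonicity of $C_T$ completes the proof.
\end{proof}

\subsection{The cube}

We return to the setting of Section~\ref{subsec:cube}. Together with Proposition~\ref{prop:cubeupper}, the next result proves Theorem~\ref{thm:cutoff}.

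\begin{prop}[Lower bounds in Theorem~\ref{thm:cutoff}]
Let $\gamma\in(0,1)$. Then $\cC_d(\theta\ln d,\gamma)\to\infty$ for every $\theta\in(0,1)$. If $\gamma<1/2$, the same holds for some $\theta>1$.
\end{prop}

\begin{proof}
Constants in this proof may depend on all parameters except $m$ and $d$. In each case it suffices to find a solution with mean one which is $O(\exp(-d^c))$ on $(0,\theta\ln d)\times\omega$ for some $\omega$ with $|\omega|\ge\gamma$.

Fix $\varepsilon\in(0,1/2)$. The Fourier transform of an even Gevrey function with support in $[-1,1]$ and integral one provides an entire function $\Phi$ with $\Phi(0)=1$ and
\[
 |\Phi(w^2)|\le C\exp\bigl(|\operatorname{Im}w|-|w|^{1-\varepsilon/2}\bigr),\qquad w\in\CC,
\]
cf.\ \cite{In34}. Let $w>0$, $z=w^2$, and $r\in\NN$. Every point of the disc of radius $rw$ around $z$ has a square root within distance $r$ of $w$. Cauchy's estimate on this disc gives
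\[
 |z^r\Phi^{(r)}(z)|\le C\exp(-w^{1-\varepsilon/2})(\ee^2w)^r ,
\]
which is also true for $r=0$. We apply Lemma~\ref{lem:transfer} with $n=1$ and $\sigma=\ee^2w$. For $w\le m^{1-\varepsilon}$ we have $w^2/m\le w^{1-\varepsilon}$. Hence, with $w(t)=m^{1-\varepsilon}\ee^{-t}$, the Neumann solution $u_1(t,x)=U_\Phi(w(t)^2,x)$ has mean one and satisfies
\begin{equation}\label{eq:u1}
 |u_1(t,x)|\le C\exp\bigl(-w(t)^{1-\varepsilon}\bigr)\qquad\text{for}\quad t\ge0,\quad x\in G_B .
\end{equation}
Take $m=d$ and $\omega=\Omega\cap G_B$ with $24/B^2\le1-\gamma$. For $t\le(1-2\varepsilon)\ln d$ we have $w(t)\ge d^\varepsilon$, and the first claim follows.

Now let $\gamma<1/2$. We multiply $u_1$ by a second solution which also uses odd eigenvalues. Choose $\gamma<\gamma_1<\gamma_2<1/2$ and $\rho<\rho_1<\rho_2<1$ with $\rho(1-\gamma_2)>1/2$. The canonical product
\[
 \Theta(z)=\prod_{j\ge1}(1-zj^{-1/\rho})=\sum_l\vartheta_lz^l
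\]
has order $\rho$, finite type, and indicator $\pi\cos(\rho(\pi-|\varphi|))/\sin(\pi\rho)$ for $|\varphi|\le\pi$, see \cite{Le96}. The indicator is negative for $|\varphi|\le\pi\gamma_2$. Thus
\begin{equation}\label{eq:Theta}
 |\vartheta_l|\le(C/l)^{l/\rho}\quad(l\ge1),\qquad|\Theta(z)|\le C\ee^{-c|z|^\rho}\quad(|\arg z|\le\pi\gamma_2).
\end{equation}

Let $m=\lfloor d/3\rfloor$, take three disjoint blocks of variables $x,x',x''\in\RR^m$, and put $Z=s_1(x')+\ii s_1(x'')$. Define $\omega\subset\Omega$ by the conditions
\[
 x,x',x''\in G_B,\qquad|Z|>1/B,\qquad|\arg Z|<\pi\gamma_1 .
\]
By the central limit theorem, the law of $Z$ tends to a rotation invariant Gaussian law. Hence $|\omega|\ge\gamma$ for a suitable fixed $B$ and all large $d$. On $\omega$ we also have $|Z|\le2B$. Write
\[
 \prod_{j=1}^m(1+\zeta y_j')(1+\ii\zeta y_j'')=\sum_l\tilde e_l\zeta^l=A(\zeta,x')A(\ii\zeta,x'')=\ee^{\zeta Z}\sum_r\tilde A_r\zeta^r .
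\]
Then $-\Delta\tilde e_l=l\tilde e_l$ and $l!\,|\tilde e_l|\le(4\sqrt m)^l$. For large $m$, estimate \eqref{eq:logA} on the circle $|\zeta|=m^{1/5}$ gives $|\tilde A_r|\le\ee\,m^{-r/5}$ on $\omega$.

Let $W=m^{1/12}$ and $k=\lceil W^{\rho_1}\rceil$, and let $\Theta_k$ be the Taylor polynomial of $\Theta$ of degree $k$. By \eqref{eq:Theta}, $|\Theta(z)-\Theta_k(z)|\le\ee^{-k}$ for $|z|\le3BW$ and large $m$. Define
\[
 V(v)=\sum_{l\le k}\vartheta_lv^l\,l!\,\tilde e_l=\sum_{r\le k}\tilde A_rv^r\Theta_k^{(r)}(vZ).
\]
The first expression shows that $|V(v)|\le\exp(Ck\ln m)$ for $0<v\le m^2$. In the second we use Cauchy's estimate on the unit disc around $vZ$. On $\omega$, for $W^\varepsilon\le v\le W$ and large $m$, this disc lies in the sector from \eqref{eq:Theta}, and $vk\le m^{1/5}/2$. Therefore,
\begin{equation}\label{eq:V}
 |V(v)|\le2\ee\max_{|z-vZ|\le1}|\Theta_k(z)|\le C\exp(-cW^{\varepsilon\rho}).
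\end{equation}

Define $t_1$ by $w(t_1)=W^{\rho_2}$, and let $t_2=t_1+(1-\varepsilon)\ln W$. Then
\[
 t_2=\Bigl(1-\varepsilon+\frac{1-\varepsilon-\rho_2}{12}\Bigr)\ln m .
\]
Choose $\varepsilon$ so small that the bracket exceeds $1$ and $\rho_2(1-\varepsilon)>\rho_1$. The function $u(t)=u_1(t)V(W\ee^{t_1-t})$ is a Neumann solution with mean one, since its factors are such solutions in disjoint sets of variables. On $\omega$, estimate \eqref{eq:u1} gives $|u|\le C\exp(-W^{\rho_2(1-\varepsilon)}+Ck\ln m)$ for $0\le t\le t_1$. For $t_1\le t\le t_2$, estimates \eqref{eq:u1} and \eqref{eq:V} give $|u|\le C\exp(-cW^{\varepsilon\rho})$. This proves the second claim.
\end{proof}

\section{Proof of the spectral inequality}\label{sec:spectral}

Rescaling the coordinates so that the cells become unit cubes replaces each frequency $\xi_j$ by $a_j\xi_j$. As $a_j\le1$, we may therefore assume that $a=(1,\dots,1)$. We use the following consequence of \cite[Lemma~1]{Ko01}: if $F$ is entire with $F(0)\ne0$, and $E\subset[0,1]$ has positive measure, then
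\begin{equation}\label{eq:kov}
 |F(0)|\le\Bigl(\frac C{|E|}\Bigr)^{C\ln(F^*/|F(0)|)}\sup_E|F|,\qquad F^*:=\max_{|z|\le4}|F(z)| .
\end{equation}

The curves to which we apply it are built from heights of random great circles. Let $(p,q)$ be a uniformly distributed orthonormal pair in $\RR^3$, and let $\alpha$ be independent of it, with density $\frac12\sin\alpha$ on $(0,\pi)$. Put
\[
 \Gamma(z)=p\cos(\alpha z)+q\sin(\alpha z),\qquad X_1(z)=\tfrac12\bigl(1+\Gamma_3(z)\bigr),\qquad z\in\CC .
\]
Note that $|X_1(z)|\le R:=\ee^{5\pi}$ for $|z|\le5$.

\begin{lemma}\label{lem:curve}
\begin{enumerate}[(a)]
\item For real $s$, the process $X_1(\cdot+s)$ has the same law as $X_1$, and $X_1(s)$ is uniformly distributed on $[0,1]$.
\item For $s\in[1/2,1]$, the conditional law of $X_1(s)$ given $X_1(0)$ is within total variation distance $C(1-s)$ of the uniform law. In particular, $X_1(0)$ and $X_1(1)$ are independent.
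\item We have $|X_1'(0)|\le2$ and $\EE[X_1'(0)\mid X_1(0)]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rotating $(p,q)$ in its own plane preserves its law, and by Archimedes' theorem the height of a uniform point on the sphere is uniform. This proves (a). Given $p$, the point $\Gamma(s)$ lies in a uniformly random direction from $p$, at spherical distance $s\alpha$. This distance has density $(2s)^{-1}\sin(\cdot/s)$ on $(0,s\pi)$, which is within $C(1-s)$ in $L^1$ of the density $\frac12\sin$ belonging to a uniform point. This proves (b). Part (c) follows from $X_1'(0)=\alpha q_3/2$ and the symmetry $q\mapsto-q$.
\end{proof}

Let $X=(X_1,\dots,X_d)$ consist of independent copies of $X_1$. The essential point in the next lemma is that no constant appears in front of the integral.

\begin{lemma}\label{lem:growth}
If $f\in L^2(\RR^d)$ has a compactly supported (unitary) Fourier transform $\hat f$, and if $|z|\le5$, then
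\[
 \sum_{n\in\ZZ^d}\EE|f(n+X(z))|^2\le\int_{\RR^d}\exp\Bigl(C\sum_j\min\{\xi_j^2,|\xi_j|\}\Bigr)|\hat f(\xi)|^2\dd\xi .
\]
\end{lemma}

\begin{proof}
First let $d=1$. The entire function $z\mapsto\EE f(n+X(z))$ equals $f_n:=\int_n^{n+1}f$ on the real line, and hence everywhere. Estimating the variance by the mean square distance from $f(n)$, we get
\[
 \EE|f(n+X(z))|^2\le|f_n|^2+R^2\max_{|\zeta|\le R}|f'(n+\zeta)|^2 .
\]
Now $\sum_n|f_n|^2\le\|f\|^2$. By the mean value inequality and Plancherel's theorem,
\[
 \sum_n\max_{|\zeta|\le R}|f'(n+\zeta)|^2\le C\int_{|\operatorname{Im}\zeta|\le R+1}|f'|^2\le C\int\xi^2\ee^{C|\xi|}|\hat f(\xi)|^2\dd\xi .
\]
Since $1+C\xi^2\ee^{C|\xi|}\le\exp(C'\min\{\xi^2,|\xi|\})$, the case $d=1$ follows.

Thus $\hat f\mapsto(f(n+X(z)))_n$ is a contraction between two $L^2$-spaces, and so is its $d$-th tensor power. This proves the claim for finite sums of product functions. A general $f$ is a limit, in $L^2$ and locally uniformly on $\CC^d$, of such sums with spectrum in a fixed cube. Fatou's lemma completes the proof.
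\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Let $\|f\|=1$. Let $\mathsf m$ be the product of the counting measure in $n\in\ZZ^d$ and the law of $X$, and set
\[
 Y(z)=n+X(z),\qquad F(z)=f(Y(z)).
\]
For each real $s$, the image of $\mathsf m$ under $Y(s)$ is the Lebesgue measure on $\RR^d$. In particular, $\QQ=|F(0)|^2\mathsf m$ is a probability measure.

We first show that under $\QQ$ the curve $Y$ spends enough time in $S$. Let $\beta(s)=\QQ(Y(s)\in S)$. Lemma~\ref{lem:curve}\,(b), used in each coordinate, and cell-thickness give
\begin{equation}\label{eq:beta1}
 \beta(s)\ge\gamma-Cd(1-s),\qquad s\in[1/2,1].
\end{equation}
There is also a bound that does not involve $d$. Given $X(0)$, the variables $X_j'(0)$ are independent and centred. Hence, by stationarity,
\[
 \|F'(s)\|_{L^2(\mathsf m)}^2=\|F'(0)\|_{L^2(\mathsf m)}^2\le4\|\nabla f\|^2\le4\lambda,\qquad s\in\RR .
\]
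Stationarity also gives $\beta(s)=\int|F(1-s)|^2\chi_S(Y(1))\dd\mathsf m$. Therefore,
\begin{equation}\label{eq:beta2}
 \sqrt{\beta(s)}\ge\sqrt{\beta(1)}-\|F(1-s)-F(0)\|_{L^2(\mathsf m)}\ge\sqrt\gamma-2\sqrt\lambda\,(1-s).
\end{equation}
Let $\delta=c\gamma/(1+\mu)$ with $c$ small. Using \eqref{eq:beta1} if $\lambda>d$ and \eqref{eq:beta2} otherwise, we find $\beta\ge\gamma/4$ on $[1-\delta,1]$. The random set $E=\{s\in[1-\delta,1]\colon Y(s)\in S\}$ has measure at most $\delta$ and $\QQ$-mean measure at least $\gamma\delta/4$. Consequently,
\[
 \QQ\bigl(|E|\ge\gamma\delta/8\bigr)\ge\gamma/8 .
\]

Next we bound the growth of $F$. On the support of $\hat f$ we have
\[
 \sum_j\min\{\xi_j^2,|\xi_j|\}\le\min\{\lambda,\sqrt{d\lambda}\}=\sqrt{\mu\lambda}.
\]
Lemma~\ref{lem:growth} and the mean value inequality thus give $\int(F^*)^2\dd\mathsf m\le D:=25\exp(C\sqrt{\mu\lambda})$, so that
\[
 \QQ\bigl((F^*)^2>16D|F(0)|^2/\gamma\bigr)\le\gamma/16 .
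\]

It follows that there is an event $\mathcal G$ with $\QQ(\mathcal G)\ge\gamma/16$ on which
\[
 F(0)\ne0,\qquad|E|\ge\frac{c\gamma^2}{1+\mu},\qquad\ln\frac{F^*}{|F(0)|}\le C\Bigl(\sqrt{\mu\lambda}+\ln\frac2\gamma\Bigr).
\]
On $\mathcal G$, apply \eqref{eq:kov} to the subset of $E$ where $|F|^2\le2|E|^{-1}\int_E|F|^2$, which has measure at least $|E|/2$. If $K_0$ is large enough, this yields
\[
 |F(0)|^2\le\frac\gamma{16}\,\ee^{2\phi(\lambda)}\int_0^1|F(s)|^2\chi_S(Y(s))\dd s .
\]
Integrate over $\mathcal G$ with respect to $\mathsf m$. The left-hand side gives $\QQ(\mathcal G)\ge\gamma/16$, while $\int|F(s)|^2\chi_S(Y(s))\dd\mathsf m=\|f\|_S^2$ for every $s$. Hence $1\le\ee^{2\phi(\lambda)}\|f\|_S^2$.
\end{proof}

\appendix

\section{A Remez-type inequality on the torus}\label{sec:remez}

We equip $\TT^d=(\RR/2\pi\ZZ)^d$ with its normalized measure. A trigonometric polynomial has degree at most $k$ if all its frequencies satisfy $\sum_j|\xi_j|\le k$. The idea of removing frequencies one at a time and estimating logarithmic derivatives is taken from Nazarov's proof of the Tur\'an lemma \cite{Na93}. Here it is combined with concentration of measure.

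\begin{lemma}\label{lem:remez}
Let $p$ be a trigonometric polynomial on $\TT^d$ of degree at most $k\in\NN$, and let $E\subset\TT^d$ have measure at least $\gamma>0$. Then $\|p\|\le(C_\gamma k)^k\|p\|_E$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We claim that every trigonometric polynomial $q\not\equiv0$ of degree at most $n$ with values in a finite-dimensional Hilbert space satisfies
\begin{equation}\label{eq:logder}
 \int_{\TT^d}\bigl(|\nabla q|/|q|\bigr)^{1/2}\le C\sqrt n,\qquad|\nabla q|^2=\sum_j|\partial_jq|^2 .
\end{equation}
Suppose first that $d=1$ and $q$ is scalar. With $z=\ee^{\ii x}$ we have $q'/(\ii q)=-n+\sum_\zeta z/(z-\zeta)$, where $\zeta$ runs through at most $2n$ roots. Thus $|q'/q|\le2n+|h_1|+|h_2|$, where
\[
 h_1(z)=\sum_{|\zeta|\ge1}\frac{\zeta+z}{\zeta-z},\qquad h_2(z)=\sum_{|\zeta|<1}\frac{1+\bar\zeta z}{1-\bar\zeta z}.
\]
Both functions have nonnegative real part in the unit disc. Hence
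\[
 \int|h_i|^{1/2}\le\sqrt2\int\operatorname{Re}h_i^{1/2}\le\sqrt{2h_i(0)}\le2\sqrt n ,
\]
which proves \eqref{eq:logder} in this case.

In general, let $\varepsilon\in\{\pm1\}^d$ be uniformly distributed, and let $g$ be an independent standard complex Gaussian vector. Applying the scalar case to $s\mapsto\langle q(x+s\varepsilon),g\rangle$ and integrating over $x$, we get
\[
 \EE\int_{\TT^d}\biggl|\frac{\langle\partial_\varepsilon q,g\rangle}{\langle q,g\rangle}\biggr|^{1/2}\le C\sqrt n .
\]
For fixed $x$, the numerator has second moment $|\nabla q|^2$ and fourth moment at most $C|\nabla q|^4$, and the denominator has second moment $|q|^2$. By the Paley--Zygmund and Chebyshev inequalities, the quotient has modulus at least $c|\nabla q|/|q|$ with probability at least $c$. This proves \eqref{eq:logder}.

\emph{Step 2.} Let $\|p\|=1$. Enumerate $\ZZ$ as $(\nu_0,\nu_1,\dots)=(0,1,-1,2,-2,\dots)$, and for $\alpha\in\NN_0^d$ define
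\[
 q_\alpha=\exp\Bigl(-\ii\sum_j\nu_{\alpha_j}x_j\Bigr)\prod_{j=1}^d\prod_{l<\alpha_j}(\partial_j-\ii\nu_l)\,p .
\]
A frequency $\xi$ of $p$ survives the differentiations only if $\alpha_j\le2|\xi_j|$ and $|\nu_{\alpha_j}|\le|\xi_j|$ for all $j$. Hence $q_\alpha$ has degree at most $2k$, and $q_\alpha=0$ for $|\alpha|>2k$. Moreover, $|\partial_jq_\alpha|=|q_{\alpha+1_j}|$, where $1_j$ is the $j$-th unit vector. Set
\[
 N_r=\Bigl(\sum_{|\alpha|=r}\frac{|q_\alpha|^2}{\alpha!}\Bigr)^{1/2},\qquad N=\Bigl(\sum_{r\le2k}N_r^2\Bigr)^{1/2}.
\]
Then $N_0=|p|$ and
\begin{equation}\label{eq:ladder}
 \sum_{|\alpha|=r}\frac{|\nabla q_\alpha|^2}{\alpha!}=(r+1)N_{r+1}^2 .
\end{equation}

\emph{Step 3.} By \eqref{eq:ladder}, $|\nabla N|\le\sqrt{2k}\,N$. So $N$ has no zeros, and $\ln N$ is Lipschitz with constant $\sqrt{2k}$. The uniform measure on $[0,2\pi]^d$ is the image of the standard Gaussian measure under a $\sqrt{2\pi}$-Lipschitz map. Gaussian concentration (see \cite{Le01}) therefore gives $\int\exp(\psi-\int\psi)\le\exp(\pi\operatorname{Lip}(\psi)^2)$ for real Lipschitz functions $\psi$. Taking $\psi=\pm2\ln N$, we obtain $\int N^2\int N^{-2}\le\ee^{Ck}$. Since $\int N^2\ge\|p\|^2=1$, it follows that
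\begin{equation}\label{eq:Nlower}
 N\ge\tfrac12\sqrt\gamma\,\ee^{-Ck}\qquad\text{outside a set of measure at most }\gamma/4 .
\end{equation}

\emph{Step 4.} Let $r_0\le2k$ be the largest index with $N_{r_0}\not\equiv0$. By \eqref{eq:ladder}, none of $N_0,\dots,N_{r_0}$ vanishes identically. For $r<r_0$ put $R_r=\sqrt{r+1}\,N_{r+1}/(kN_r)$. Inequality \eqref{eq:logder} for the vector $(q_\alpha/\sqrt{\alpha!})_{|\alpha|=r}$ gives $\int\ln^+R_r\le2\int R_r^{1/2}\le C$. Thus $\sum_{r<r_0}\ln^+R_r\le Ck/\gamma$ outside a set of measure at most $\gamma/4$. At such points,
\[
 N^2\le\ee^{Ck/\gamma}|p|^2\sum_{r\le2k}\frac{k^{2r}}{r!}\le\ee^{Ck/\gamma}\ee^kk^{2k}|p|^2 .
\]
Together with \eqref{eq:Nlower}, this shows that $|p|\ge(C_\gamma k)^{-k}$ outside a set of measure at most $\gamma/2$. The same bound then holds on a subset of $E$ of measure at least $\gamma/2$, which proves the lemma.
\end{proof}

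\end{document}
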